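# Meta-Learning for Simple Regret Minimization at a Second-Order Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, the price of learning the prior in meta simple regret minimization. An agent solves $m$ linear Gaussian bandit tasks with horizon $n$, drawn from a prior with an unknown mean. Azizi et al. (2023) bounded its meta simple regret by $\tilde O(m/\sqrt n)$ plus a learning term, which is $\tilde O(\sqrt{m/n})$ in the Bayesian setting and $\tilde O(\sqrt m\,n)$ in the frequentist one. We compete with the Bayes-optimal policy for the true prior, whose total regret is $\Theta(m/n)$. For every compact arm set, bounded prior mean and large enough horizon, one frequentist algorithm exceeds this oracle by $O(\sqrt{m\log n}/n^2)$ in the worst case. Averaged over the prior mean, the excess is only $O(\log n\log m/n^2)$. We also prove that every algorithm has average excess $\Omega(\log m/n^2)$, on every arm set.

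## 1 Introduction

In *simple regret minimization (SRM)*, an agent pulls arms for $n$ rounds and is judged only by the arm that it recommends at the end. Azizi et al. (2023) introduced a meta-learning version of this problem. The agent faces $m$ tasks drawn independently from an unknown prior $P_*$, and can use earlier tasks to learn it. We ask how much worse this agent must be than one that is given $P_*$ and uses it optimally.

A company that runs many A/B tests illustrates what to expect. Knowing the prior resembles having a few free visitors in each test. A well-run test with $n$ visitors has average regret of order $1/n$, so a few more visitors should be worth about $1/n^2$. The obstacle to a proof is that the optimal test is adaptive. It solves a dynamic program, can change abruptly with the prior, and has no known regret expansion to order $1/n^2$. We therefore compare with it without computing its regret.

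This paper has three main results. First, for Gaussian meta-priors, we give a Bayesian algorithm whose excess over the optimal oracle is $O(\sqrt{m\log n}/n^2)$ (Section 3). Second, we give a frequentist algorithm with the same bound at every prior mean in a known ball (Section 4). Averaged over the ball, its excess is logarithmic in $m$. Third, we prove a lower bound for all algorithms and all arm sets (Section 4.2). For a uniform meta-prior on a ball, all large $n$ and all $m\ge1$, these results give
$$
c\,\frac{\log(1+m)}{n^2}\ \le\ \inf_{\text{algorithms}}\mathrm{BSR}(m,n)-m\,\mathbb E V_n(\theta_*)\ \le\ C\,\frac{\log n\,\log(1+m)}{n^2}. \tag{1}
$$
Here $\mathrm{BSR}$ is the Bayesian meta simple regret, and $V_n(\theta_*)$ is the least per-task regret under the true prior. Apart from logarithms, we reduce the frequentist learning term of Azizi et al. by a factor $n^3$, and (1) reduces the Bayesian one by a factor $\sqrt m\,n^{3/2}$. Our oracle is also stronger than their Thompson sampling (TS) oracle.

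Two of our tools may be useful elsewhere. Section 3.1 shows that any adaptive policy can be given an extra observation, with no extra pulls, by rescaling the task by $1+O(1/n)$. Section 4.1 shows that a small error $\epsilon$ in the prior costs the Bayes-optimal policy only $\tilde O(\epsilon/n^2)$.

## 2 Problem Setup

We use the linear Gaussian model of Azizi et al., but allow infinitely many arms. The arm set $\mathcal A\subset\mathbb R^d$ is compact, spans $\mathbb R^d$, and has at least two elements. Task $s\in[m]$ has parameter $\mu_s\sim\mathcal N(\theta_*,\Sigma_0)$, independently across tasks. In round $t\in[n]$, the agent pulls $A_{s,t}\in\mathcal A$ and observes $Y_{s,t}\sim\mathcal N(A_{s,t}^\top\mu_s,\sigma^2)$. It then recommends $\hat A_s\in\mathcal A$.

Both $\sigma>0$ and $\Sigma_0\succ0$ are known. Replacing $a$ by $\Sigma_0^{1/2}a$ and $\mu$ by $\Sigma_0^{-1/2}\mu$, we take $\Sigma_0=I$ and write $P_\theta=\mathcal N(\theta,I)$.

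A *policy* $\pi$ is a possibly randomized strategy for one task. With $h(\mu)=\max_{a\in\mathcal A}a^\top\mu$, define
$$
r_\pi(\mu)=h(\mu)-\mathbb E_\mu[\hat A]^\top\mu,\qquad S_\pi(\theta)=\int r_\pi\,dP_\theta,\qquad V_n(\theta)=\min_\pi S_\pi(\theta).
$$
Backward induction on the Gaussian posterior gives a minimizer $\pi_\theta$ that is measurable in $\theta$. We call $\pi_{\theta_*}$ the *oracle*.

The *frequentist meta simple regret* and its *excess* over the oracle are
$$
\mathrm{SR}(m,n,\theta_*)=\sum_{s=1}^m\mathbb E\big[h(\mu_s)-\hat A_s^\top\mu_s\big],\qquad \mathrm{ER}(m,n,\theta_*)=\mathrm{SR}(m,n,\theta_*)-mV_n(\theta_*).
$$
Given the past, the agent plays some policy in each task, so each task contributes a nonnegative amount to $\mathrm{ER}$. For a meta-prior $Q$ on $\theta_*$, the *Bayesian meta simple regret* is $\mathrm{BSR}(m,n)=\mathbb E_Q\mathrm{SR}(m,n,\theta_*)$.

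Throughout, $Z\sim\mathcal N(0,I)$, $|\cdot|$ is the Euclidean norm, and $\mathbb B_R=\{\theta:|\theta|\le R\}$. The arm set has diameter $D$ and Gaussian width $w=\mathbb Eh(Z)$. Note that $0\le r_\pi(\mu)\le D|\mu|$ and $D\le\sqrt{2\pi}\,w$. We fix a *design* $a_1,\dots,a_k\in\mathcal A$ whose matrix $\Gamma_0=\sum_i a_ia_i^\top$ satisfies
$$
\Gamma_0\succeq\sigma^2I,\qquad \Gamma_0\succeq aa^\top\quad\text{for all }a\in\mathcal A .
$$
Repeating a basis gives such a design, and necessarily $k\ge d$.

Constants $C,c>0$ may change from line to line. They depend on $\mathcal A$, $\sigma$, the design, and any meta-prior named in the statement. Unless noted otherwise, they do not depend on $m$, $n$ or $R$.

The following elementary fact, proved in Appendix A, gives the size of the benchmark. The rate $1/n$ was identified by Komiyama et al. (2024) for Bernoulli bandits.

**Proposition 1.** *For every $\theta$ there is $c_\theta>0$ such that $c_\theta/n\le V_n(\theta)\le 2kw/n$ for all $n\ge k$.*

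## 3 Bayesian Meta-SRM

This section treats the Gaussian meta-prior $Q=\mathcal N(\psi,\Sigma_q)$ with $\Sigma_q\succ0$. The main observation is that $\theta_*$ can be viewed as a noisy measurement of $\mu_s$. An agent that does not know $\theta_*$ can produce an equally good measurement from a few pulls. It remains to recover those pulls later in the task.

### 3.1 Advice to Rescaling Reduction

An *advised policy* sees an independent vector $W\sim\mathcal N(\mu,I)$ for free before its $n$ pulls.

**Proposition 2 (Advice to Rescaling).** *Let $n\ge16k$ and $\lambda=\sqrt{1+16k/n}$. For every advised policy $\pi$ there is an ordinary $n$-round policy $\pi'$ such that*
$$r_{\pi'}(\mu)=\lambda\,r_\pi(\mu/\lambda)\quad\text{for all }\mu .$$
*Consequently, for every Gaussian prior $P=\mathcal N(\theta,\Sigma)$ with $\Sigma\succeq I$,*
$$
\int r_{\pi'}\,dP\le e^{\gamma(\theta)}\int r_\pi\,dP,\qquad \gamma(\theta)=\frac{8k(d+1+|\theta|^2)}{n}. \tag{2}
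$$

The proof is in Appendix B. The policy $\pi'$ starts by pulling the design, from which it forms a *raw advice* vector with law $\mathcal N(\mu,\lambda^2I)$. It then shows $\pi$ slightly noisier rewards and stores the withheld information. The stored information answers enough requests to repay the initial pulls.

Now let $\mathtt{alg}(\theta)$ be any measurable family of policies, and put $H=\Sigma_q(I+\Sigma_q)^{-1}$. Consider the advised policy that draws
$$\tilde\theta\sim\mathcal N\big(\psi+H(W-\psi),\,H-H^2\big)$$
and runs $\mathtt{alg}(\tilde\theta)$. Let $\mathtt{alg}^Q$ be the ordinary policy that Proposition 2 makes from it. We write $\pi^Q$ when $\mathtt{alg}(\theta)=\pi_\theta$.

> **Algorithm 1 (Bayesian).** Input: $Q$ and $m_0$.
> 1. In tasks $s\le m_0$, run $\pi^Q$.
> 2. Let $\hat\theta$ be the average of their $m_0$ raw advice vectors.
> 3. In tasks $s>m_0$, run $\pi_{\hat\theta}$.

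### 3.2 Bayesian Regret Analysis

**Theorem 3 (Gaussian Meta-Prior).** *Let $n\ge16k$.*

*(i) Every base algorithm satisfies $\mathbb E_QS_{\mathtt{alg}^Q}(\theta_*)\le e^{\gamma(\psi)}\,\mathbb E_QS_{\mathtt{alg}(\theta_*)}(\theta_*)$.*

*(ii) Let $m_0=\lceil C_1(\log n+\sqrt{m\log n})\rceil$ with a large enough constant $C_1$. For all $m\ge1$, Algorithm 1 satisfies*
$$\mathrm{BSR}(m,n)\le m\,\mathbb E_QV_n(\theta_*)+C\,\frac{\sqrt{m\log n}}{n^2}.$$

We prove this in Appendix C. The first term in (ii) is unavoidable even when $\theta_*$ is known, and it is at most $2kwm/n$. The second is the price of learning. Part (i) applies to any base algorithm, including TS, and adds only matrix operations to its running time.

## 4 Frequentist Meta-SRM

Algorithm 1 spends about $\sqrt m$ tasks on exploration. Our frequentist algorithm avoids this because, at large horizons, the policies $\pi_\theta$ collect information in every direction on their own. It needs no meta-prior, only a radius $R\ge1$ with $|\theta_*|\le R$.

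For task $s$, let
$$
\Sigma_s=\Big(I+\sigma^{-2}\sum_tA_{s,t}A_{s,t}^\top\Big)^{-1},\qquad J_s=I-\Sigma_s,\qquad y_s=\sigma^{-2}\,\Sigma_s\sum_tA_{s,t}Y_{s,t}.
$$
Up to a term free of $\theta$, the log-likelihood of its trajectory is $\theta^\top y_s-\theta^\top J_s\theta/2$. Put $\ell=4\sqrt{\log n}$.

> **Algorithm 2 (Frequentist).** Input: $R$. Set $s_0=\lceil R^6\ell^2\rceil$ and $Q_0=\mathcal N(0,R^2I)$.
> 1. In tasks $s\le s_0$, run $\pi^{Q_0}$.
> 2. In task $s>s_0$, let $\hat\theta_s$ be the projection of $\big(\sum_{j<s}J_j\big)^{-1}\sum_{j<s}y_j$ onto $\mathbb B_R$, and run $\pi_{\hat\theta_s}$.

### 4.1 Frequentist Regret Analysis

We begin with the cost of running the optimal policy for a wrong prior.

**Theorem 4 (Prior Sensitivity).** *There is a universal constant $C_0$ such that, for $n\ge16k$ and $\theta,\theta'\in\mathbb B_R$ with $|\theta-\theta'|\le1/\ell$,*
$$
S_{\pi_{\theta'}}(\theta)-V_n(\theta)\le C_0\,k^2w\,(d+1+R^2)\,\frac{\sqrt{\log n}}{n^2}\,|\theta-\theta'| .
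$$

In this range, $|\theta-\theta'|\le3\epsilon$, where $\epsilon$ is the total variation distance between the two priors. The cost is therefore $\tilde O(\epsilon/n^2)$, compared with the bound $\tilde O(n\epsilon)$ of Azizi et al. for TS. Their matching lower bound concerns TS with worst-case priors and a number of arms that grows with $n$, so there is no conflict.

Our main upper bound is the following.

**Theorem 5 (Price of Learning the Prior).** *There is a constant $C$ such that, for all $R\ge1$, $n\ge e^{CR^2}$ and $m\ge1$, Algorithm 2 satisfies*
$$
\sup_{\theta_*\in\mathbb B_R}\mathrm{ER}(m,n,\theta_*)\le CR^C\,\frac{\sqrt{m\log n}}{n^2}, \tag{3}
$$
$$
\int_{\mathbb B_R}\mathrm{ER}(m,n,\theta_*)\,d\theta_*\le CR^C\,\frac{\log n\,\log(1+m)}{n^2}. \tag{4}
$$

Both theorems are proved in Appendix D. We subtract from $S_\pi$ the regret of the best *advised* policy. The difference is the Gaussian smoothing of a nonnegative function. For $\pi=\pi_\theta$, Proposition 2 makes it $O(1/n^2)$ at $\theta$, and nonnegativity then forces its first two derivatives to be $\tilde O(1/n^2)$. The first derivative gives (3) and the second gives (4).

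By Markov's inequality, (4) is also a frequentist statement. For each $m$ and $n$, the logarithmic bound holds, with an extra factor $1/\delta$, at every $\theta_*\in\mathbb B_R$ outside a set of volume at most $\delta$.

### 4.2 Lower Bound

The next result holds for each fixed arm set and near each fixed prior mean.

**Theorem 6 (Lower Bound).** *For every open ball $\mathcal B\subset\mathbb R^d$ there are $c>0$ and $n_0$, depending on $\mathcal A$, $\sigma$ and $\mathcal B$, such that every algorithm satisfies*
$$\int_{\mathcal B}\mathrm{ER}(m,n,\theta_*)\,d\theta_*\ge c\,\frac{\log(1+m)}{n^2}\qquad\text{for all }n\ge n_0,\ m\ge1 .$$
*This remains true if $\mu_s$ is revealed at the end of task $s$.*

The proof is in Appendix E. A nearly optimal policy gains little from shifting its observations, so the gradient of its reward with respect to the shift is small. The divergence of this gradient in $\theta_*$, however, is of order $1/n$. An integration by parts then turns uncertainty about $\theta_*$ into regret.

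## 5 Meta-Learning Examples

### 5.1 Bounded Meta-Priors

Since $\mathrm{ER}\ge0$, Theorems 5 and 6 immediately give the following.

**Corollary 7.** *Let $Q$ have a bounded, compactly supported density that is bounded away from zero on some ball. Then (1) holds for all large $n$ and all $m\ge1$. Algorithm 2 attains the upper bound knowing only a ball that contains the support of $Q$.*

In this setting, knowing the meta-prior improves the price by at most a factor $O(\log n)$.

### 5.2 Gaussian Meta-Priors

Our two algorithms can be combined, with Algorithm 1 used only in the tail of $Q$. The proof is in Appendix F.

**Corollary 8.** *Let $Q=\mathcal N(\psi,\Sigma_q)$ with $\Sigma_q\succ0$. For all large $n$ and all $m\ge1$,*
$$
c\,\frac{\log(1+m)}{n^2}\le\inf_{\rm algorithms}\mathrm{BSR}(m,n)-m\,\mathbb E_QV_n(\theta_*)\le(\log n)^C\,\frac{\log(1+m)}{n^2}+C\,\frac{\sqrt m}{n^{2+c}} .
$$

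The price can be computed exactly when $\mathcal A=\{-1,1\}$ and $Q=\mathcal N(0,\sigma_q^2)$, because both arms carry the same information. Before task $s$, the posterior variance of $\theta_*$ is $v_s=\big(\sigma_q^{-2}+\frac{s-1}{1+\sigma^2/n}\big)^{-1}$. After it, the posterior variance of $\mu_s$ is $\omega(v_s)$, where $\omega(v)=\big(\frac n{\sigma^2}+\frac1{1+v}\big)^{-1}$. The optimal excess is therefore
$$
\sqrt{\tfrac2\pi}\sum_{s=1}^m\Big(\sqrt{1+\sigma_q^2-\omega(0)}-\sqrt{1+\sigma_q^2-\omega(v_s)}\Big)\sim\frac{\sigma^4}{\sqrt{2\pi(1+\sigma_q^2)}}\,\frac{\log m}{n^2}
$$
as $m,n\to\infty$. Thus the order in Theorem 6 cannot be raised in general.

### 5.3 Multi-Armed and Linear Bandits

Take $\Sigma_0=\sigma_0^2I$ before normalization. In a $K$-armed bandit we can use $k=K\lceil\sigma^2/\sigma_0^2\rceil$, and $w\le\sigma_0\sqrt{2\log K}$. On the unit ball we can use $k=d\lceil\sigma^2/\sigma_0^2\rceil$, and $w\le\sigma_0\sqrt d$. In both cases, the bound of Theorem 4 and the overhead $\gamma$ in Theorem 3(i) are polynomial in the dimension.

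## 6 Related Work

The closest work is Azizi et al. (2023), whose framework we use. For linear bandits they also state a frequentist bound $\tilde O(m^{1/4}n+m/\sqrt n)$. Our total regret $O(m/n)$ is of lower order than even its second term. Their analysis builds on meta-learning for cumulative regret (Bastani et al., 2022; Kveton et al., 2021; Basu et al., 2021; Simchowitz et al., 2021). Our use of initial pulls to imitate an informed agent is related to the prior alignment argument of Bastani et al., which Peleg et al. (2022) also use.

For a single Bernoulli task, Komiyama et al. (2024) prove the rate $1/n$ and give a prior-free policy that is asymptotically within a factor $4.8$ of optimal. Zhu and Qiu (2026) learn prior information and obtain simple regret $\tilde O(\sqrt{K/n})$. The Bayesian error probability is studied by Atsidakou et al. (2022), Nguyen et al. (2025) and Huang et al. (2026). Nguyen et al. show that a wrong prior multiplies their error bound for uniform allocation by $e^{O(1/n)}$. Theorem 4 instead compares the actual regrets of optimal adaptive policies. Empirical Bayes methods for designing and analyzing experiments are studied by You (2026) and Adusumilli et al. (2026). We know of no earlier bound, upper or lower, of order $n^{-2}$ on the excess over the adaptive oracle.

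Several ingredients have classical origins. Measuring second-order losses in additional observations goes back to Hodges and Lehmann (1970) and Le Cam (1974). Splitting a Gaussian observation is known as data fission (Leiner et al., 2025), and our determinant argument is a variant of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Lemma 9 resembles gradient estimates for positive solutions of the heat equation (Hamilton, 1993). The last step of our lower bound follows the proof of the van Trees inequality (Gill and Levit, 1995).

## 7 Conclusions and Future Work

In linear Gaussian meta SRM with a meta-prior as in Corollary 7, learning the prior costs $\log m/n^2$, up to a factor $\log n$. A frequentist algorithm attains this price.

Three gaps remain. We do not know whether the factor $\log n$ in (1), the worst-case $\sqrt m$ in (3), or the last term of Corollary 8 is necessary. We have not optimized the constants or the horizon thresholds in Theorems 5 and 6. Our algorithms call the Bayes-optimal single-task policy, which we do not claim can be computed efficiently. Unknown covariances and Bernoulli rewards are not covered.

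## A Regret of the Oracle

**Proof of Proposition 1.** We prove the upper bound for any prior $\mathcal N(\theta,\nu^2I)$. Pulling the design $\lfloor n/k\rfloor$ times, and adding noise to the least-squares estimate, gives $\hat\mu=\mu+\xi$. Here $\xi\sim\mathcal N(0,\tau^2I)$ is independent of $\mu$, and $\tau^2=1/\lfloor n/k\rfloor\le2k/n$. Recommend an arm $\hat A$ that maximizes $a^\top\hat\mu$. By Jensen's inequality and conditioning on $\hat\mu$, the regret is
$$
\mathbb Eh(\mu)-\mathbb Eh(\hat\mu)+\mathbb E[\hat A^\top\xi]\le\frac{\tau^2\,\mathbb E[\hat A^\top(\hat\mu-\theta)]}{\nu^2+\tau^2}\le\frac{\tau^2\,\mathbb Eh(\hat\mu-\theta)}{\nu^2+\tau^2}\le\frac{2kw}{\nu n}. \tag{5}
$$

For the lower bound, let $\bar a=\max_{a\in\mathcal A}|a|$. Any pull can be simulated from one draw of $\mathcal N(\mu,\sigma^2I/\bar a^2)$. Given $n$ such draws, the best expected reward is $\mathbb Eh(\theta+tZ)$ with $t=(1+\sigma^2/(n\bar a^2))^{-1/2}$. By convexity in $t$,
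$$V_n(\theta)\ge(1-t)\big(\mathbb Eh(\theta+Z)-h(\theta)\big).$$
We have $1-t\ge c/n$, and the last factor is positive because $h$ is convex and not affine. ∎

## B Advice to Rescaling

**Proof of Proposition 2.** Put $\delta=\lambda^2-1=16k/n\le1$. For $M\succeq0$, call a vector with law $\mathcal N(M\mu,\lambda^2\sigma^2M)$ an *$M$-sample*. We use three facts.

- The sum of independent $M_1$- and $M_2$-samples is an $(M_1+M_2)$-sample, and it is sufficient for $\mu$. Hence an $(M_1+M_2)$-sample can be split into independent $M_1$- and $M_2$-samples without knowing $\mu$.
- If $Y$ is a real reward of arm $a$, then $\lambda^2Ya$ is a $(1+\delta)aa^\top$-sample.
- An $aa^\top$-sample yields a draw of $\mathcal N(a^\top\mu,\lambda^2\sigma^2)$. A $\sigma^2I$-sample yields a draw of $\mathcal N(\mu,\lambda^2I)$.

*Construction.* The policy $\pi'$ pulls the design twice. From the first pass it extracts a $\sigma^2I$-sample, which yields the raw advice. From the second it extracts a $\Gamma_0$-sample, which it stores, and it sets $B=\Gamma_0$. When $\pi$ requests arm $a$, there are two cases.

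1. If $a^\top B^{-1}a\le1/2$, split an $aa^\top$-sample off the stored sample, answer with it, and set $B\leftarrow B-aa^\top$. No pull is used, and $B$ remains positive definite.
2. Otherwise, pull $a$ and split the result. Answer with the $aa^\top$-part, add the $\delta aa^\top$-part to the stored sample, and set $B\leftarrow B+\delta aa^\top$.

The advice and all answers are divided by $\lambda$ before $\pi$ sees them. At the end, $\pi'$ copies the recommendation of $\pi$.

*Distribution.* Condition on $\mu$ and the history of $\pi$, which determines $B$. By induction, the stored vector is a $B$-sample, because in both cases the new stored vector is independent of the answer. So $\pi$ sees exactly an advised task with parameter $\mu/\lambda$. Since $h$ is positively homogeneous, $r_{\pi'}(\mu)=\lambda r_\pi(\mu/\lambda)$.

*Budget.* Let case 1 occur $N$ times among the $n$ requests. The construction uses $2k+n-N$ pulls, so we need $N\ge2k$. Case 1 multiplies $\det B$ by at least $1/2$, and case 2 by at least $1+\delta/2$. Also $\log(1+\delta/2)\ge0.4\delta$. If $N<2k$, the final $B$ satisfies
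$$\log\det(\Gamma_0^{-1}B)\ge0.4\,\delta\,(n-2k)-2k\log2\ge5.6k-1.4k=4.2k .$$
On the other hand, $a^\top\Gamma_0^{-1}a\le1$ gives $\operatorname{tr}(\Gamma_0^{-1}B)\le d+\delta n=d+16k$. Since $d\le k$,
$$\log\det(\Gamma_0^{-1}B)\le d\log(1+16k/d)\le k\log17<3k .$$
This is a contradiction, so the budget is never exceeded.

*Change of prior.* If $p$ is the density of $P$, then $\int r_{\pi'}dP=\lambda^{d+1}\int r_\pi(x)p(\lambda x)\,dx$. Maximizing a quadratic in $x$ gives
$$\log\frac{p(\lambda x)}{p(x)}\le\frac{\lambda-1}{2(\lambda+1)}\,\theta^\top\Sigma^{-1}\theta\le\frac{\delta|\theta|^2}8 .$$
Together with $\lambda^{d+1}\le e^{\delta(d+1)/2}$, this proves (2). ∎

### B.1 A Nonnegative Decomposition

Let $U_n(x)$ be the optimal regret for the prior $\mathcal N(x,I/2)$. By (5), $0\le U_n\le3kw/n$. Under $P_\theta$, the posterior given the advice is $\mathcal N(X,I/2)$, where $X=(\theta+W)/2\sim\mathcal N(\theta,I/2)$. So the best advised policy has regret
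$$V_n^+(\theta)=\mathbb E\,U_n(\theta+Z/\sqrt2).$$
For an ordinary policy $\pi$, let $L_\pi(x)=\int r_\pi\,d\mathcal N(x,I/2)-U_n(x)$. Then $0\le L_\pi(x)\le D\,\mathbb E|x+Z/\sqrt2|$, and
$$
f_\pi(\theta):=S_\pi(\theta)-V_n^+(\theta)=\mathbb E\,L_\pi(\theta+Z/\sqrt2). \tag{6}
$$
Put $G=V_n-V_n^+=\min_\pi f_\pi$. The excess of $\pi$ at $\theta$ equals $f_\pi(\theta)-G(\theta)$. By (2), $V_n\le e^{\gamma}V_n^+$, and hence $G\le\gamma V_n$. Proposition 1 now gives
$$
0\le G(\theta)\le\eta_\rho:=\frac{16k^2w\,(d+1+\rho^2)}{n^2}\qquad\text{for }|\theta|\le\rho. \tag{7}
$$

## C Bayesian Analysis

**Proof of Theorem 3.** (i) Marginally, $\mu\sim\mathcal N(\psi,I+\Sigma_q)$. Given $\mu$, both $\theta_*$ and $\tilde\theta$ have law $\mathcal N(\psi+H(\mu-\psi),H)$. Under the marginal prior, the advised policy therefore has regret $\mathbb E_QS_{\mathtt{alg}(\theta_*)}(\theta_*)$. Now apply (2).

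(ii) By (i) and Proposition 1, each of the first $m_0$ tasks has average excess at most $C/n^2$. Afterwards, $\hat\theta$ is $\theta_*$ plus independent $\mathcal N(0,vI)$ noise, where $v=(1+\lambda^2)/m_0\le3/m_0$.

Let $X=\theta_*+Z/\sqrt2$ with $Z$ independent, and let $F(y,x)=L_{\pi_y}(x)$. By (6), each later task has average excess
$$\mathbb EF(\hat\theta,X)-\mathbb EF(\theta_*,X).$$
Write $F_*=F(\theta_*,X)\ge0$. We have $\mathbb EF_*\le C/n^2$ by (7), and $\mathbb EF_*^2\le C$.

The Gaussian vectors $(\theta_*,X)$ and $(\hat\theta,X)$ have the same mean. Their covariances satisfy $K_0\preceq K_v\preceq(1+Cv)K_0$, where $K_0\succ0$ is fixed. The ratio of the second density to the first is thus at most $e^{C_2vT}$, where $T$ is the squared Mahalanobis distance from the mean under $K_0$. Under the first law, $T\sim\chi^2_{2d}$. The excess is therefore at most
$$\mathbb E[F_*(e^{C_2vT}-1)]\le C_2v\,\mathbb E[F_*Te^{C_2vT}].$$

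Take $C_1$ so large that $C_2v\le1/(16\log n)$. The event $\{T\le32\log n\}$ contributes at most $C\log n/n^2$ to the last expectation. By Hölder's inequality, its complement contributes at most
$$(\mathbb EF_*^2)^{1/2}\,(\mathbb E\,T^4e^{T/4})^{1/4}\,\mathbb P(T>32\log n)^{1/4}\le C/n^2 .$$
The total excess is at most $Cn^{-2}\big(\min\{m,m_0\}+m\log n/m_0\big)\le C\sqrt{m\log n}/n^2$. ∎

## D Frequentist Analysis

### D.1 Sensitivity to the Prior

**Lemma 9.** *Let $n\ge16k$, $|\theta|\le\rho$, $\eta=\eta_\rho$ and $f=f_{\pi_\theta}$. For a universal constant $C_3$:*

*(a) $f(\theta+u)\le2\eta\,e^{3\ell|u|}$ if $|u|\le\ell$;*

*(b) $|f(\theta+u)-f(\theta)|\le C_3\eta\,\ell|u|$ if $|u|\le1/\ell$;*

*(c) $|f(\theta+u)-f(\theta)-\nabla f(\theta)^\top u|\le C_3\eta\,\ell^2|u|^2$ if $|u|\le1/\ell$.*

*Proof.* Fix a unit vector $e$, and let $\zeta=e^\top Z$ and $L=L_{\pi_\theta}(\theta+Z/\sqrt2)\ge0$. We have
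$$\mathbb EL\le\eta,\qquad\|L\|_2\le D\sqrt{\rho^2+d}\le n^2\eta,\qquad\mathbb P(|\zeta|>\ell)\le n^{-8}.$$
Split according to whether $|\zeta|\le\ell$, and use Hölder's inequality on the tail. For any function $\varphi$, this gives
$$
\mathbb E\big[L\,|\varphi(\zeta)|\big]\le\eta\Big(\sup_{|z|\le\ell}|\varphi(z)|+\|\varphi(\zeta)\|_4\Big). \tag{8}
$$
By (6), $f(\theta+te)=\mathbb E[L\varphi_t(\zeta)]$, where $\varphi_t(z)=e^{\sqrt2tz-t^2}$. Since $\|\varphi_t(\zeta)\|_4=e^{3t^2}$, (8) proves (a).

For $|t|\le1/\ell$ and $j\in\{1,2\}$, $|\partial_t^j\varphi_t(z)|$ is at most a universal multiple of $(1+|z|)^je^{\sqrt2|z|/\ell}$. By (8), the $j$th derivative of $t\mapsto f(\theta+te)$ is bounded by a universal multiple of $\eta\ell^j$. This proves (b) and (c). ∎

**Proof of Theorem 4.** Let $\Delta_0=C_3\eta_R\,\ell\,|\theta-\theta'|$. Applying Lemma 9(b) twice,
$$f_{\pi_{\theta'}}(\theta)\le G(\theta')+\Delta_0\le f_{\pi_\theta}(\theta')+\Delta_0\le G(\theta)+2\Delta_0 .\qquad∎$$

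On average over $\theta$, the cost is quadratic in the error.

**Lemma 10.** *Let $n\ge16k$ and $1\le R\le\ell/2$. For every $r>0$ there is a continuous function $E_r$ on $\mathbb B_R$ such that $S_{\pi_{\theta'}}(\theta)-V_n(\theta)\le E_r(\theta)$ whenever $\theta,\theta'\in\mathbb B_R$ and $|\theta-\theta'|\le r$. It satisfies*
$$
\sup_{\mathbb B_R}E_r\le\frac{CR^C}{n^2}\,\ell r\,e^{3\ell r},\qquad\int_{\mathbb B_R}E_r\le\frac{CR^C}{n^2}\,(\ell r)^2e^{3\ell r}.
$$

*Proof.* If $r>1/\ell$, take $E_r=2\eta_Re^{3\ell r}$ and use Lemma 9(a).

Suppose that $r\le1/\ell$. Put $\rho=R+1+2\sqrt d$, $\Lambda=C_3\eta_\rho\ell^2$, and
$$g(x)=\Lambda|x|^2-G(x),\qquad p_x=2\Lambda x-\nabla f_{\pi_x}(x).$$
We have $G\le f_{\pi_x}$, with equality at $x$. So Lemma 9(b) shows that $g$ is continuous, and Lemma 9(c) gives $g(x+u)\ge g(x)+p_x^\top u$ for $x\in\mathbb B_\rho$ and $|u|\le1/\ell$. A continuous function with a local supporting plane at every point is convex. Hence $g$ is convex on $\mathbb B_\rho$, with subgradients $p_x$.

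Write $\theta'=\theta+u$. Using Lemma 9(c) at $\theta'$, and then the subgradient inequalities at $\theta'$ and at $\theta$,
$$
\begin{aligned}
f_{\pi_{\theta'}}(\theta)-G(\theta)&\le g(\theta)-g(\theta+u)+p_{\theta'}^\top u\\
&\le g(\theta)-2g(\theta+u)+g(\theta+2u)\\
&\le g(\theta+2u)-g(\theta)-2p_\theta^\top u .
\end{aligned}
$$
The last line is a nonnegative convex function of $2u$. This vector lies in the convex hull of the points $\pm te_i$, where $t=2\sqrt d\,r$ and $e_i$ are the coordinate vectors. Bounding the function by the sum of its values at these points gives
$$
f_{\pi_{\theta'}}(\theta)-G(\theta)\le\mathcal D_tg(\theta):=\sum_{i=1}^d\big[g(\theta+te_i)+g(\theta-te_i)-2g(\theta)\big].
$$

Take a smooth $\chi\ge0$ that equals $1$ on $\mathbb B_R$, vanishes outside $\mathbb B_{R+1}$, and has $\|\nabla^2\chi\|\le C$. Since $\mathcal D_tg\ge0$ on $\mathbb B_{R+1}$,
$$
\int_{\mathbb B_R}\mathcal D_tg\le\int\chi\,\mathcal D_tg=\int g\,\mathcal D_t\chi\le Ct^2\rho^d\sup_{\mathbb B_\rho}|g|\le\frac{CR^C(\ell r)^2}{n^2}.
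$$
Let $E_r$ be the minimum of $\mathcal D_tg$ and the bound $2C_3\eta_R\ell r$ from Theorem 4. ∎

### D.2 Estimating the Prior

We drop the task index. When the prior mean is $\theta$, the score of a trajectory is
$$y-J\theta=\mathbb E_\theta[\mu-\theta\mid\text{trajectory}].$$
Under any policy, it is centered, and it is $1$-sub-Gaussian by Jensen's inequality. The log-likelihood is quadratic in $\theta$, so the Kullback–Leibler divergence from the trajectory law at $\theta$ to that at $\theta+v$ is $v^\top\mathbb E_\theta[J]v/2$. Also $0\preceq J\preceq I$.

**Lemma 11 (Free Exploration).** *Let $R\ge1$ and $n\ge e^{CR^2}$, with $C$ large enough. For all $\theta,\theta'\in\mathbb B_R$, the policy $\pi_{\theta'}$ satisfies $\mathbb E_\theta J\succeq cR^{-2}I$.*

*Proof.* Fix a unit vector $u$, and let $\kappa=\sigma/\sqrt k$. Since $\Gamma_0\succeq\sigma^2I$, some arm has $|a^\top u|\ge\kappa$. Let $a_+$ maximize $a^\top u$ over $\mathcal A$, let $a_-$ minimize it, and put $\omega=(a_+-a_-)^\top u$.

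If $\omega\le\kappa/2$, every arm has $|a^\top u|\ge\kappa/2$. The first pull $A_1$ gives $J\succeq A_1A_1^\top/(\sigma^2+|A_1|^2)$, so $u^\top Ju\ge c$.

Otherwise, let $t=8D(R+1+\sqrt d)/\kappa$ and $\theta_\pm=\theta\pm tu$. The assumption on $n$ ensures that $|\theta_\pm-\theta'|\le\ell/48$. By Lemma 9(a) and the same assumption,
$$S_{\pi_{\theta'}}(\theta_\pm)\le2kw/n+2n\eta_R\le D .$$
Let $\mathrm{TV}$ be the total variation distance between the trajectory laws at $\theta_+$ and $\theta_-$. Comparing the recommendation with $a_\pm$ under $\theta_\pm$ gives
$$
2D\ge S_{\pi_{\theta'}}(\theta_+)+S_{\pi_{\theta'}}(\theta_-)\ge t\,\omega\,(1-\mathrm{TV})-2D(R+\sqrt d).
$$
Hence $\mathrm{TV}\ge1/2$. The triangle inequality through $\theta$ and Pinsker's inequality give $\mathrm{TV}\le t\sqrt{u^\top\mathbb E_\theta[J]u}$. Thus $u^\top\mathbb E_\theta[J]u\ge1/(4t^2)\ge cR^{-2}$. ∎

### D.3 Proof of Theorem 5

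*Initial tasks.* Theorem 3(i), Proposition 1 and (7) give $\mathbb E_{\theta\sim Q_0}f_{\pi^{Q_0}}(\theta)\le CR^2/n^2$. By (6), the left side is the integral of $L_{\pi^{Q_0}}\ge0$ against $\mathcal N(0,(R^2+\frac12)I)$. For $\theta_*\in\mathbb B_R$, the density of $\mathcal N(\theta_*,I/2)$ is at most $(2R^2+1)^{d/2}e^{1/2}$ times this density. So each task $s\le s_0$ has excess at most $CR^C/n^2$, at every $\theta_*\in\mathbb B_R$.

*Estimation error.* The initial tasks pull the design, so they have $J_j\succeq I/2$. With Lemma 11, every task has $\mathbb E[J_j\mid\text{past}]\succeq cR^{-2}I$. Let $N=s-1\ge s_0$. Azuma's inequality, applied to each entry, gives
$$\sum_{j\le N}J_j\succeq cNR^{-2}I$$
except with probability $Ce^{-cN/R^4}$.

Before projection, the estimation error is $\big(\sum_jJ_j\big)^{-1}\sum_j(y_j-J_j\theta_*)$. The second sum has conditionally centered, $1$-sub-Gaussian increments. Projection does not increase the error, and it caps the error at $2R$. Consequently, for all $r\ge0$ and $\theta_*\in\mathbb B_R$,
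$$\mathbb P\big(|\hat\theta_s-\theta_*|\ge r\big)\le C\exp(-cNr^2/R^6).$$

*Later tasks.* Put $r_i=iR^3/\sqrt N$. Since $N\ge s_0$, we have $\ell r_i\le i$. By Lemma 10, the excess in task $s$ is at most
$$C\sum_{i\ge1}e^{-c(i-1)^2}E_{r_i}(\theta_*).$$
The series $\sum_ii^2e^{3i-c(i-1)^2}$ converges. So this excess has supremum at most $CR^C\ell/(n^2\sqrt N)$ over $\mathbb B_R$, and integral at most $CR^C\ell^2/(n^2N)$. Summing over tasks, and using $\min\{m,s_0\}\le\sqrt{ms_0}$ for the supremum, proves (3) and (4). ∎

## E Lower Bound

In this appendix, constants may also depend on $\mathcal B$. For a smooth function $v$, let
$$\mathcal Tv(\theta)=v(\theta)-\Delta v(\theta)-\theta^\top\nabla v(\theta),$$
where $\Delta$ is the Laplacian.

**Lemma 12.** *Every policy $\pi$ has a smooth vector field $b_\pi$ such that, on $\mathcal B$,*
$$S_\pi-V_n\ge c\,|b_\pi|^2,\qquad\operatorname{div}b_\pi+\theta^\top b_\pi=\mathcal TS_\pi .$$
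*The field and its first derivatives are bounded on $\mathcal B$, uniformly in $\pi$ and $n$.*

*Proof.* Let $\alpha(x)=\mathbb E_x\hat A$ and $\beta=\nabla h-\alpha$. Both are bounded, and $r_\pi(x)=x^\top\beta(x)$ almost everywhere. Let $\phi$ be the standard Gaussian density.

Consider the policy that adds $A_t^\top u$ to each reward before passing it to $\pi$. Under $P_\theta$, its recommendation has expected reward
$$\Upsilon(u)=\mathbb E_\theta[\mu^\top\alpha(\mu+u)]=\int\alpha(x)^\top(x-u)\,\phi(x-u-\theta)\,dx .$$
Differentiating the kernel shows that $\|\nabla^2\Upsilon(u)\|\le C$ for all $u$ and all $\theta\in\mathcal B$. Define $b_\pi(\theta)=\nabla\Upsilon(0)$. The shift $u=b_\pi(\theta)/C$ raises the reward by at least $|b_\pi(\theta)|^2/(2C)$. No policy beats the oracle, which proves the inequality.

Differentiating at $u=0$ and applying Stein's identity to $h$ gives
$$b_\pi(\theta)=-\mathbb E_\theta\alpha(\mu)+\mathbb E_\theta\big[(\mu-\theta)(h-r_\pi)(\mu)\big]=\mathbb E_\theta\beta(\mu)-\nabla S_\pi(\theta).$$
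This formula gives the smoothness and boundedness claims. Finally,
$$\operatorname{div}_\theta\mathbb E_\theta\beta(\mu)=\mathbb E_\theta[(\mu-\theta)^\top\beta(\mu)]=S_\pi(\theta)-\theta^\top\mathbb E_\theta\beta(\mu),$$
and the identity follows by substitution. ∎

**Lemma 13.** *There are $c,\rho_0>0$ such that, for each large $n$, $|\mathcal TV_n^+|\ge c/n$ on some closed ball $\mathcal B_n\subset\mathcal B$ of radius $\rho_0$.*

*Proof.* The function $v_n=nV_n^+$ is the convolution of $nU_n$ with a fixed Gaussian density, and $0\le nU_n\le3kw$. Hence the functions $\mathcal Tv_n$ are uniformly Lipschitz on $\mathcal B$. It suffices to show that $\liminf_n\sup_{\mathcal B'}|\mathcal Tv_n|>0$, where $\mathcal B'$ is the concentric ball of half the radius.

Suppose that this supremum tends to zero along a subsequence. Pass to a further subsequence on which $nU_n$ converges weak-$*$ in $L^\infty$. Then $v_n$ and its derivatives converge pointwise to those of a function $v$ that is the Gaussian smoothing of a bounded function. So $v$ is real analytic, and it is bounded together with each of its derivatives. Proposition 1 and (7) give $v(0)>0$. Moreover, $\mathcal Tv=0$ on $\mathcal B'$, and hence on all of $\mathbb R^d$.

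Let $\bar v(\tau)=\mathbb Ev(\tau Z)$. By Stein's identity,
$$\bar v'(\tau)=\mathbb E[Z^\top\nabla v(\tau Z)]=\tau\,\mathbb E\Delta v(\tau Z).$$
The equation $\mathcal Tv=0$ therefore gives $\bar v=(\tau^{-1}+\tau)\bar v'$ for $\tau>0$. Its solution is $\bar v(\tau)=v(0)\sqrt{1+\tau^2}$, which is unbounded. This is a contradiction. ∎

**Proof of Theorem 6.** Draw $\theta$ from a density $q$ supported in $\mathcal B_n$. We take $q$ to be a translate of one fixed density whose square root is smooth and compactly supported. Then $q\le C$ and $\mathbb E|\nabla\log q(\theta)|^2\le C$.

Let $\pi$ be the random policy used in task $s$, and let $\varepsilon_s=\mathbb E[S_\pi(\theta)-V_n(\theta)]$. Given $\mu_1,\dots,\mu_{s-1}$, the law of $\pi$ does not depend on $\theta$, even if these vectors are revealed. We integrate by parts in $\theta$ against $q(\theta)\prod_{j<s}\phi(\mu_j-\theta)$. With the identity in Lemma 12, this gives
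$$
\mathbb E[\mathcal TS_\pi(\theta)]=\mathbb E\Big[b_\pi(\theta)^\top\Big(\theta-\nabla\log q(\theta)-\sum_{j<s}(\mu_j-\theta)\Big)\Big].
$$
The vector in parentheses has second moment at most $Cs$. By the Cauchy–Schwarz inequality and Lemma 12,
$$
\big(\mathbb E[\mathcal TS_\pi(\theta)]\big)^2\le Cs\,\varepsilon_s. \tag{9}
$$

We claim that $\varepsilon_s\ge c/(sn^2)$. This is clear if $\varepsilon_s\ge n^{-2}$. Otherwise, (7) gives $\mathbb Ef_\pi(\theta)\le C/n^2$. For fixed $\pi$ and $\theta\in\mathcal B$, differentiating the Gaussian kernel in (6) gives
$$
|\mathcal Tf_\pi(\theta)|\le C\,\mathbb E\big[L_\pi(\theta+Z/\sqrt2)(1+|Z|^2)\big]\le Cf_\pi(\theta)^{3/4}.
$$
The last step uses Hölder's inequality and $\mathbb E[L_\pi(\theta+Z/\sqrt2)(1+|Z|^2)^4]\le C$. By Jensen's inequality, $\mathbb E|\mathcal Tf_\pi(\theta)|\le Cn^{-3/2}$.

Now $S_\pi=V_n^++f_\pi$. By Lemma 13, $\mathcal TV_n^+$ has a constant sign and magnitude at least $c/n$ on $\mathcal B_n$. So $|\mathbb E[\mathcal TS_\pi(\theta)]|\ge c/(2n)$ for large $n$, and (9) proves the claim. Finally,
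$$\int_{\mathcal B}\mathrm{ER}(m,n,\theta)\,d\theta\ge\frac1C\sum_{s=1}^m\varepsilon_s\ge c\,\frac{\log(1+m)}{n^2}.\qquad∎$$

## F Proof of Corollary 8

The lower bound follows from Theorem 6, because the density of $Q$ is bounded away from zero on a ball.

For the upper bound, let $R=c_1\sqrt{\log n}$, with $c_1$ small enough for Theorem 5. For large $n$ we have $R\ge1$. Run $\pi^Q$ in the first $m_1=\lceil C\log(mn)\rceil$ tasks, or in all tasks if $m\le m_1$. This costs at most $Cm_1/n^2$ in average excess.

Let $\bar\theta$ be the average of their raw advice vectors. If $|\bar\theta|\le R/2$, run Algorithm 2 with radius $R$ on the remaining tasks. Otherwise, run Algorithm 1 with the meta-prior $Q'=\mathcal N(\psi,2\Sigma_q)$. Either algorithm starts afresh.

For every $\theta_*$, the event $|\bar\theta-\theta_*|>R/4$ has probability at most $C/(mn^2)$. Any task has excess at most $D(|\theta_*|+\sqrt d)$, so this event contributes at most $C/n^2$. Outside it, there are two cases.

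- Algorithm 2 is used only if $|\theta_*|\le R$. The density of $Q$ is bounded, so (4) bounds this contribution by $CR^C\log n\log(1+m)/n^2$.
- Algorithm 1 is used only if $|\theta_*|\ge R/4$, where $dQ/dQ'\le Cn^{-c}$. Since $\mathrm{ER}\ge0$, Theorem 3(ii) for $Q'$ bounds this contribution by $Cn^{-c}\sqrt{m\log n}/n^2$.

Adding these terms and adjusting $C$ and $c$ completes the proof. ∎
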